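# ON THE COST OF CONVEX LOSSES FOR AVERAGED THRESHOLD RULES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider binary classification on $\mathbb R^d$, with $d$ fixed. The regression function is assumed to be additive, of total variation at most 2, bounded by $1/2$ in absolute value, and to satisfy Tsybakov's noise condition with exponent $\alpha>0$. The distribution of the instances is otherwise arbitrary. Maximizing the number of examples with large margin attains the minimax excess risk $n^{-(1+\alpha)/(3+\alpha)}$ up to a logarithm. For $d=1$, so does minimizing a smooth strictly convex loss with a total variation penalty. We show that for $d\ge2$ the second method loses a power of $n$, however it is tuned. For each such loss, including the quadratic, logistic and exponential losses, we construct discrete distributions under which, with probability tending to one, every point of the regularization path has excess risk at least of order $n^{-3(1+\alpha)/(9+4\alpha)}$. For quadratic loss we prove a matching upper bound, up to a factor $\log n$.

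AMS subject classifications: 62G05, 62G20, 62H30.

Keywords and phrases: additive model; boosting; bounded variation; lower bound; margin; regularization path; threshold.

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ with values in $\mathbb R^d\times\{-1,1\}$. A real function $f$ predicts the label $\operatorname{sgn}f(x)$, where $\operatorname{sgn}0=-1$. If $G$ is the law of $X$ and $H_0(x)=E(Y\mid X=x)$, the prediction error of $f$ exceeds the Bayes risk by
$$\mathcal E(f)=\int|H_0|\,1\{\operatorname{sgn}f\ne\operatorname{sgn}H_0\}\,dG .$$

Let $\mathcal H$ consist of the threshold rules $\pm(2\cdot1\{x_j\ge a\}-1)$ and the constants $\pm1$. Averages of these rules are additive functions. We write $\mathcal F$ for the space of all $f(x)=\sum_{j=1}^df_j(x_j)$ with
$$V(f)=\sum_{j=1}^d\mathrm{TV}(f_j)<\infty .$$
The class $\mathcal C_{\rm BV}=\{f\in\mathcal F:|f|\le1,\ V(f)\le2\}$ contains $\operatorname{conv}(\mathcal H)$.

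One may choose $f$ directly, by maximizing over $\mathcal C_{\rm BV}$ the number of examples whose margin $Y_if(X_i)$ is at least $\theta$. One may also use function estimation, and classify with
$$\hat f_\lambda\in\arg\min_{f\in\mathcal F}\Big\{\sum_{i=1}^n\phi(Y_if(X_i))+\lambda V(f)\Big\}.\tag{1.1}$$
Throughout, $\phi$ is a *smooth loss*: it is nonnegative and twice continuously differentiable, with $\phi''>0$ and $b=-\phi'(0)>0$. The choice $\phi(z)=(1-z)^2/2$ gives penalized least squares (Mammen and van de Geer, 1997; Sadhanala and Tibshirani, 2019). The exponential and logistic losses give regularized boosting (Lugosi and Vayatis, 2004).

Mohammadi and van de Geer (2003) compare the two approaches for $d=1$. They show that thresholding a monotone least squares fit minimizes the empirical error over single thresholds. They also show that margin maximization over $\mathcal C_{\rm BV}$ is empirical risk minimization with $\lfloor1/\theta\rfloor$ thresholds. They end with the suggestion, based on the $L_2$ rate of least squares, that over $\mathcal C_{\rm BV}$ function estimation is statistically harder than direct classification. We ask how far the agreement between the two approaches extends, and how much is lost when it ends.

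Fix $d$, $\alpha>0$ and $C_0\ge4^\alpha$. Let $\mathcal P$ be the set of distributions of $(X,Y)$ with
$$H_0\in\mathcal C_{\rm BV},\qquad|H_0|\le\tfrac12,\qquad G(|H_0|\le t)\le C_0t^\alpha\quad(t>0).\tag{1.2}$$
The last requirement is the noise condition of Mammen and Tsybakov (1999). Put
$$\rho_*=\frac{1+\alpha}{3+\alpha},\qquad\rho=\frac{1+\alpha}{3+4\alpha/3}.$$
Section 2 records that margin maximization attains the minimax exponent $\rho_*$ in every dimension, and that (1.1) does so for $d=1$. Our main results are in Sections 3 and 4. For $d\ge2$, no choice of $\lambda$ in (1.1) gives a worst-case exponent above $\rho$, and for least squares the exponent $\rho$ is attained. Section 5 discusses the scope of these results, and the appendix contains the proofs.

Earlier bounds for such estimators first control the excess $\phi$-risk and then apply a comparison inequality; see Blanchard, Lugosi and Vayatis (2003) and Bartlett, Jordan and McAuliffe (2006). For bounded variation this gives the exponent $(1+\alpha)/(3+3\alpha/2)$, and we know of no better bound in the literature for $d\ge2$. Audibert and Tsybakov (2007, Section 5) observe, for $d=1$, that this exponent is not minimax, and improve it by empirical risk minimization over a net. In their introduction they expect the optimal rates to be achievable by procedures such as boosting too. For (1.1) with $d\ge2$ this turns out to be false, although for least squares the comparison bound can be improved. When $\alpha=1$, the comparison bound is $n^{-4/9}$, the best least squares rate is $n^{-6/13}$, and the minimax rate is $n^{-1/2}$, all up to logarithms.

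Lower bounds that hold for every tuning of the lasso are known for squared prediction error in sparse regression (Dalalyan, Hebiri and Lederer, 2017; Zhang, Wainwright and Jordan, 2017). Long and Servedio (2010) show that convex losses can fail in a misspecified model. Our example concerns classification error in a correctly specified model.

We write $P$ for the law of $(X,Y)$, $P_n$ for the empirical distribution, $L_n(f)$ for the fraction of the sample misclassified by $\operatorname{sgn}f$, and $\mathbf E$ for expectation over the sample. The Euclidean norm is $\|\cdot\|$. Positive constants $c,C$ depend only on $d,\alpha,C_0,\phi$, and $n$ is always sufficiently large. If (1.1) has no solution we set $\hat f_\lambda=0$. For $\lambda>0$ this can only happen when all labels agree, which has exponentially small probability.

## 2. Two benchmarks

The results of this section follow by standard methods, and serve as the point of comparison. Closely related minimax bounds are Theorems 4.1 and 4.2 of Audibert and Tsybakov (2007).

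**Proposition 2.1.** *Let $d\ge1$ and $\theta=n^{-1/(3+\alpha)}$. If $\tilde f$ maximizes $P_n(yf(x)\ge\theta)$ over $\mathcal C_{\rm BV}$, then*
$$\sup_{P\in\mathcal P}\mathbf E\,\mathcal E(\tilde f)\le Cn^{-\rho_*}\log n .$$
*For every classification rule, the corresponding supremum is at least $cn^{-\rho_*}$.*

On the line, the level sets of a total variation fit solve binary optimization problems. This fact is familiar from image analysis (Chambolle, 2005). It extends the agreement found by Mohammadi and van de Geer to all $\lambda>0$.

**Proposition 2.2.** *Let $d=1$ and $\lambda>0$. The sign of any solution of (1.1) minimizes $L_n+\lambda K/(bn)$ over all $\pm1$-valued rules, where $K$ is the number of sign changes. If $\lambda=C_1n^{1/(3+\alpha)}\log n$ for a suitable constant $C_1$, then*
$$\sup_{P\in\mathcal P}\mathbf E\,\mathcal E(\hat f_\lambda)\le Cn^{-\rho_*}\log n .$$

This $\lambda$ is much smaller than the value $n^{1/3}$ that suits squared error. The fit follows the noise over most of the line. That does little harm in dimension one, because the oscillations are small compared with $H_0$ at most places where they occur. In dimension two they can be transferred to other places, and amplified.

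## 3. A lower bound along the regularization path

Put
$$\Lambda=n^{(3+\alpha)/(9+4\alpha)},\qquad h=n^{-3/(9+4\alpha)}.$$
Then $\Lambda h$ is a positive power of $n$, and
$$n=\Lambda^4h,\qquad n^{-\rho}=h^{1+\alpha}=\frac{\Lambda}{nh}=\frac1{\Lambda^3h^2}.\tag{3.1}$$

**Example 3.1.** Let $d=2$; any further coordinates are set to zero. Fix $\omega\in(0,1]$. For constants $a_1,a_2,\kappa$ that depend on $\phi$ and are chosen in the appendix, let
$$q=\lceil a_2\Lambda h\rceil,\quad p=2q+1,\quad D=\lfloor\kappa\omega\Lambda\rfloor,\quad J=\lfloor\omega/(4h)\rfloor .$$
The distribution has three families of atoms.

| Atoms | Range | $n\times$ mass of each | $H_0$ |
|---|---|---|---|
| $z_s=(s,s)$ | integers $p<s<Dp$ with $p\nmid s$ | $a_1\Lambda^2$ | $\frac14+h$ |
| $u_k=(kp,-1)$ | $1\le k\le D$ | $h^{-2}$ | $h$ |
| $w_l=(Dp+l,-1)$ | $1\le l\le2J+1$ | $\kappa\Lambda/h$ | $(-1)^lh$ |

The remaining mass is at the origin. We take $H_0(x)=\eta(x_1)+\frac141\{x_2\ge0\}$. Here $\eta=h$ on $[p,Dp+1)$, $\eta=(-1)^lh$ on $[Dp+l,Dp+l+1)$ for $1\le l\le 2J+1$, and $\eta=0$ elsewhere.

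If $\lambda\ge\Lambda$, the penalty suppresses the alternating signs at the $w_l$. If $\lambda\le\Lambda$, the fit jumps up and down with the noise on the diagonal. There the rules $1\{x_1\ge a\}$ and $1\{x_2\ge a\}$ coincide, so each jump can be divided between $f_1$ and $f_2$ at no cost. The estimator uses this freedom to fit the noise at the $u_k$, which is as large as the signal.

**Theorem 3.1.** *Let $d\ge2$, $\alpha>0$, and let $\phi$ be a smooth loss.*

(i) *There are $c>0$ and distributions $P^{(n)}\in\mathcal P$ such that, with probability tending to one for a sample of size $n$ from $P^{(n)}$,*
$$\mathcal E(\hat f_\lambda)\ge c\,n^{-3(1+\alpha)/(9+4\alpha)}$$
*simultaneously for all $\lambda\ge0$ and all solutions of (1.1).*

(ii) *For every positive sequence $\epsilon_n\to0$ there is a single $P\in\mathcal P$ for which the same holds along a subsequence of sample sizes, with $c$ replaced by $\epsilon_n$.*

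The bound covers every data-dependent choice of $\lambda$, even one made with knowledge of $P$. The example is correctly specified for each $\phi$, in the sense that the pointwise minimizer of the $\phi$-risk agrees on the support with a member of $\mathcal F$. Constraints do no better than penalties.

**Corollary 3.1.** *Theorem 3.1 also holds, simultaneously for all $M>0$, for the minimizers of $\sum_i\phi(Y_if(X_i))$ over $\{f\in\mathcal F:V(f)\le M\}$ and over $M\operatorname{conv}(\mathcal H)$.*

## 4. The exponent for least squares

For quadratic loss, Example 3.1 is the worst case up to a logarithm.

**Theorem 4.1.** *Let $d\ge1$, $\alpha>0$, $\phi(z)=(1-z)^2/2$ and $\lambda=\Lambda\log n$. Then*
$$\sup_{P\in\mathcal P}\mathbf E\,\mathcal E(\hat f_\lambda)\le C\,n^{-3(1+\alpha)/(9+4\alpha)}\log n .$$

**Corollary 4.1.** *For $d\ge2$, $\alpha>0$ and quadratic loss, with the infimum taken over all data-dependent $\hat\lambda\ge0$,*
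$$cn^{-\rho}\le\inf_{\hat\lambda}\sup_{P\in\mathcal P}\mathbf E\,\mathcal E(\hat f_{\hat\lambda})\le Cn^{-\rho}\log n .$$

To prove Theorem 4.1 we must limit how much of the fitted noise can gather on a small set. A bound in $L_2$ is too weak for this, and we use third moments. For fixed instances and a response vector $y\in\mathbb R^n$, let $g(y)$ be the vector of fitted values of a minimizer of $\frac12\sum_i(y_i-f(X_i))^2+\lambda V(f)$.

**Lemma 4.1.** *Let $\lambda=\Lambda\log n$, and let $\zeta_1,\dots,\zeta_n$ be independent centered normal variables with variances in $[3/4,1]$. For any fixed instances,*
$$\frac1n\sum_{i=1}^n\mathbf E|g_i(\zeta)|^3\le\frac{C\log^4n}{\lambda^3}.$$

We pass from binary to normal noise by a coupling. Its proof adapts the martingale embedding method of Eldan, Mikulincer and Zhai (2020) to the maximum norm.

**Lemma 4.2.** *Let $Y_i\in\{-1,1\}$ be independent with means $\mu_i\in[-\frac12,\frac12]$, and put $\xi_i=Y_i-\mu_i$. Let $v_1,\dots,v_n\in\{0,1\}^N$ satisfy $\|v_i\|^2\le\beta$, where $1\le\beta\le N$. Then $\xi$ can be coupled with a vector $\zeta$ of independent $\mathcal N(0,1-\mu_i^2)$ variables so that*
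$$\mathbf E\Big\|\sum_i(\xi_i-\zeta_i)v_i\Big\|_\infty\le C\beta\log^3(2nN).$$

## 5. Conclusion

Over the class (1.2), well-tuned function estimation and margin maximization have the same exponent on the line. From dimension two on, margin maximization keeps the exponent $\rho_*$, whereas (1.1) cannot exceed $\rho$ for any smooth loss. In this sense the suggestion of Mohammadi and van de Geer is correct precisely when $d\ge2$. For least squares, Corollary 4.1 gives the size of the loss up to a logarithm.

Our example uses strongly dependent coordinates, and says nothing about instances with a density bounded above and below. The lower bound does not cover the hinge loss or boosting with early stopping. We have proved the matching upper bound only for quadratic loss. Finally, the comparison is purely statistical: we have not considered the cost of computing the margin maximizer.

## APPENDIX

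### Proofs

Let $\mathcal S_k$ be the set of functions that equal an integer plus at most $k$ terms of the form $\pm1\{x_j\ge a\}$ or $\pm1\{x_j>a\}$. Apart from the integer, these functions have at most $(Cn)^k$ restrictions to any $2n$ points.

**Lemma A.1.** *For $f\in\mathcal F$ and $\epsilon>0$ there is $s\in\mathcal S_k$, with $k\le V(f)/\epsilon$, such that $\|f-\epsilon s\|_\infty\le(d+1)\epsilon$.*

*Proof.* Use the Jordan decomposition $f=a+\sum_j(f_j^+-f_j^-)$, with $f_j^\pm$ nondecreasing and zero at $-\infty$. Take $s=\lfloor a/\epsilon\rfloor+\sum_j(\lfloor f_j^+/\epsilon\rfloor-\lfloor f_j^-/\epsilon\rfloor)$. □

Let $\mathcal A_k$ consist of the sets $\{(x,y):ys(x)<t\}$ and $\{(x,y):|s(x)|\ge t\}$, with $s\in\mathcal S_k$ and $t\in\mathbb R$. Put
$$A_*=\{(x,y):yH_0(x)<0\},\qquad e(A)=P(A)-P(A_*),\qquad\gamma_k=(k+1)\log n/n.$$
The class $\mathcal A_k$ has at most $\exp(Cn\gamma_k)$ traces on $2n$ points. Apply the Vapnik–Chervonenkis relative deviation inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1), with a union bound over $k$. With probability at least $1-n^{-2}$,
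$$|P_n(B)-P(B)|\le C\sqrt{P(B)\gamma_k}+C\gamma_k\tag{A.1}$$
for all $k$, all $A\in\mathcal A_k$ and all $B\in\{A,\ A\setminus A_*,\ A_*\setminus A\}$.

Suppose that $A$ contains at least one of $(x,1)$, $(x,-1)$ for every $x$. An instance at which $A$ and $A_*$ differ then contributes at least $|H_0(x)|$ to the integral $e(A)$. So $P(A\triangle A_*)\le C_0\theta^\alpha+e(A)/\theta$ for $0<\theta\le1/2$, and (A.1) gives
$$|P_n(A)-P_n(A_*)-e(A)|\le\tfrac12e(A)+C(\theta^{1+\alpha}+\gamma_k/\theta).\tag{A.2}$$

**Proof of Proposition 2.1.** Apply Lemma A.1 to $H_0$ with $\epsilon=2\theta$, and put $f^\circ=\theta(2s+1)$. Then $\|f^\circ-H_0\|_\infty\le C\theta$, so $f^\circ\in\mathcal C_{\rm BV}$ and $\mathcal E(f^\circ)\le C\theta^{1+\alpha}$. Since $|f^\circ|\ge\theta$, the set $A^\circ=\{yf^\circ<\theta\}$ is the error set of $f^\circ$.

Next use Lemma A.1 to approximate $\tilde f$ within $\theta/4$ by a function $f'$, and put $A=\{yf'<\theta/2\}$. Then $\{y\tilde f\le0\}\subset A\subset\{y\tilde f<\theta\}$. Hence $\mathcal E(\tilde f)\le e(A)$ and $P_n(A)\le P_n(A^\circ)$. Both sets lie in $\mathcal A_k$ with $k\le C/\theta$. Applying (A.2) to both yields
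$$e(A)\le3e(A^\circ)+C\theta^{1+\alpha}+\frac{C\log n}{n\theta^2}\le C\theta^{1+\alpha}\log n .$$

For the lower bound, place $\lfloor1/(4\theta)\rfloor$ atoms of mass $1/(n\theta^2)$ on the first axis, with $H_0=\pm\theta$. Put the remaining mass at a further point of the axis, where $H_0=1/4$. Every choice of signs gives a member of $\mathcal P$. Changing one sign changes the law of the sample by at most 3 in Kullback–Leibler divergence. Assouad's lemma therefore gives a risk of at least $c\theta^{-1}\cdot\theta/(n\theta^2)=c\theta^{1+\alpha}$. □

**Proof of Proposition 2.2.** Write $f=\hat f_\lambda$, $\hat u=1\{f>0\}$ and $r_i=-Y_i\phi'(Y_if(X_i))$. Optimality gives $\sum_ir_iu(X_i)\le\lambda V(u)$ for all $u\in\mathcal F$, with equality at $u=f$.

Let $f_\epsilon=\min(\max(f,0),\epsilon)$. As $V(f)=V(f_\epsilon)+V(f-f_\epsilon)$, equality also holds at $f_\epsilon$. A minimizer is monotone between consecutive instances and constant beyond the extreme ones. So for small $\epsilon$ the function $f_\epsilon/\epsilon$ has the same sample values and the same variation as $\hat u$, and equality holds at $\hat u$.

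By convexity, $r_i\le bY_i$ where $\hat u=1$, and $r_i\ge bY_i$ elsewhere. Thus for every $\{0,1\}$-valued $u\in\mathcal F$,
$$bn\big(L_n(\hat u)-L_n(u)\big)=b\sum_iY_i(u-\hat u)(X_i)\le\sum_ir_i(u-\hat u)(X_i)\le\lambda\big(V(u)-V(\hat u)\big).$$
This proves the first assertion.

Take $\theta$ and $f^\circ$ as in the previous proof and $u=1\{f^\circ>0\}$, so that $V(u)\le1/\theta$. With $\hat K=V(\hat u)$, (A.2) gives
$$\tfrac12\mathcal E(f)\le C\theta^{1+\alpha}+\frac{\lambda}{bn}\Big(\frac1\theta-\hat K\Big)+\frac{C\log n}{n\theta}\Big(\frac1\theta+\hat K\Big).$$
For a large enough $C_1$, the coefficient of $\hat K$ is negative, and the result follows. □

**Proof of Theorem 3.1.** We show that in Example 3.1, for fixed $\omega$, the excess risk is at least $c\omega h^{1+\alpha}$ along the whole path, with probability tending to one. Here $c$ does not depend on $\omega$.

*Step 1: constants.* For $|y|<1$, let $m(y)$ be the unique minimizer of
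$$\psi_y(v)=\tfrac{1+y}2\phi(v)+\tfrac{1-y}2\phi(-v).$$
We have $(1+y)\phi'(m)=(1-y)\phi'(-m)$. One of these two derivatives is negative, hence both are. The implicit function theorem now shows that $m$ is continuously differentiable with $m'>0$. Also $m(0)=0$. So there are $c_1,c_2>0$ such that, for $|y|\le1/2$ and all $v$,
$$c_1\le m'(y)\le c_2,\qquad|\psi_y'(v)|\ge c_1\min(|v-m(y)|,1).\tag{A.3}$$
Choose
$$a_1=256/c_1^4,\qquad a_2=320\sqrt{a_1}\,c_2/c_1,\qquad\kappa=\min\Big\{\frac12,\frac1{4b},\frac1{8a_1a_2}\Big\},$$
and put $T=8c_2h$.

By (3.1), the $z_s$ have total mass at most $\omega/2$. The $u_k$ and $w_l$ together have mass at most $\omega h^\alpha$. At all other atoms $H_0\ge1/4$. Finally $\mathrm{TV}(\eta)\le\omega+4h$. Hence the distribution belongs to $\mathcal P$.

*Step 2: a likely event.* Let $N_x$ be the number of observations at an atom $x$, and $\bar Y_x$ their mean label. Between consecutive multiples of $p$ there are $2q$ diagonal atoms, which we call a *gap*. Divide each gap into $q$ disjoint pairs $(z_{s-1},z_s)$. Call an index $k\in[D/3,2D/3]$ *exposed* if
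$$\bar Y_{u_l}\le8h|l-k|\qquad\text{for all }1\le l\le D .$$
We claim that the following hold together with probability tending to one.

(a) At every atom in the table, $N_x$ is within a factor 2 of its mean and $|\bar Y_x|\le1/2$. Moreover $|\bar Y_{w_l}|\le2h$ for all $l$.

(b) In every gap, $\bar Y_{z_s}-\bar Y_{z_{s-1}}$ is at least $1/(\sqrt{a_1}\Lambda)$ for at least $q/20$ pairs, and at most $-1/(\sqrt{a_1}\Lambda)$ for at least $q/20$ pairs.

(c) At least $D/100$ indices are exposed.

All expected counts, and also $\Lambda h$, grow as powers of $n$. So (a) follows from the Chernoff and Hoeffding inequalities and a union bound.

For (b) and (c), condition on counts that satisfy (a). The mean labels are then independent. By the Berry–Esseen theorem, each of the two events in (b) has probability at least $1/10$ for each pair. Thus (b) fails with probability at most $2De^{-cq}$.

Similarly, $\bar Y_{u_k}\le0$ has probability at least $\Phi(-\sqrt2)-o(1)>0.07$, where $\Phi$ is the standard normal distribution function. So with probability tending to one it occurs for at least $D/50$ indices in $[D/3,2D/3]$. An index $l$ prevents at most $2\lfloor(\bar Y_{u_l})_+/(8h)\rfloor$ other indices from being exposed. By Hoeffding's inequality, $\bar Y_{u_l}\ge8hj$ has probability at most $e^{-49j^2/4}$ for $j\ge1$. These numbers therefore have means below $10^{-4}$ and bounded variances. By Chebyshev's inequality their sum is below $D/100$ with probability tending to one, which proves (c).

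The rest of the argument is deterministic. Assume (a)–(c), and let $f$ solve (1.1). All atoms have integer coordinates. Replacing each $f_j$ by $f_j(\lfloor\cdot\rfloor)$ thus keeps the values at the atoms and does not increase $V$, so we may assume this has been done. Write $\Delta_j(s)=f_j(s)-f_j(s-1)$. The contribution of an atom $x$ to the loss is $N_x\psi_{\bar Y_x}(f(x))$.

*Step 3: the case $\lambda\ge\Lambda$.* Suppose that $l$ is even and $f(w_l)>0\ge f(w_{l\pm1})$. Lower $f_1$ by a small $\epsilon$ on $[Dp+l,Dp+l+1)$. The penalty falls by $2\lambda\epsilon$. Since $\psi_y'(0)=-by$, convexity shows that the loss rises by at most
$$\epsilon bN_{w_l}\bar Y_{w_l}\le4\kappa b\Lambda\epsilon\le\Lambda\epsilon .$$
This contradicts optimality. So for each even $l$, one of $w_{l-1},w_l,w_{l+1}$ is misclassified. That gives at least $J/2$ misclassified atoms, and
$$\mathcal E(f)\ge\frac J2\cdot h\cdot\frac{\kappa\Lambda}{nh}\ge c\omega h^{1+\alpha}.$$

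*Step 4: for $\lambda\le\Lambda$, the fit oscillates in every gap.* Changing $f_2$ by $\pm\epsilon$ on $[s,s+1)$ affects only $z_s$, and raises $V$ by at most $2\epsilon$. Hence $N_{z_s}|\psi'_{\bar Y_{z_s}}(f(z_s))|\le2\Lambda$. By (a) and (A.3),
$$|f(z_s)-m(\bar Y_{z_s})|\le\frac4{c_1a_1\Lambda}.$$
For a pair counted in (b), the increment $f(z_s)-f(z_{s-1})=\Delta_1(s)+\Delta_2(s)$ therefore has the sign of $\bar Y_{z_s}-\bar Y_{z_{s-1}}$, and has size at least $c_1/(2\sqrt{a_1}\Lambda)$. By the choice of $q$, for $1\le k<D$ and for both the positive and the negative part,
$$\sum_{kp<s\le(k+1)p}\big(\Delta_1(s)+\Delta_2(s)\big)_\pm\ge T.\tag{A.4}$$

*Step 5: moving jumps between the coordinates.* Still assuming $\lambda\le\Lambda$, we show that for $1<l<D$,
$$f(u_l)>m(\bar Y_{u_l})\quad\Longrightarrow\quad\max\{f(u_{l-1}),f(u_{l+1})\}\ge f(u_l)+T.\tag{A.5}$$
Take integers $(l-1)p<s\le lp<s'\le(l+1)p$, and consider the change
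$$f_1\mapsto f_1-\epsilon1_{[s,s')},\qquad f_2\mapsto f_2+\epsilon1_{[s,s')}.\tag{A.6}$$
It lowers $f(u_l)$ by $\epsilon$ and affects no other atom. For small $\epsilon$ it strictly lowers the loss.

If $\Delta_1(s)>0$ or $\Delta_2(s)<0$, a small change (A.6) does not increase $|\Delta_1(s)|+|\Delta_2(s)|$. The same is true at $s'$ if $\Delta_1(s')<0$ or $\Delta_2(s')>0$. By optimality, such an $s$ and such an $s'$ cannot both exist.

If there is no such $s$, then $\Delta_1\le0\le\Delta_2$ throughout $((l-1)p,lp]$. Summing over this range and using (A.4),
$$f(u_{l-1})-f(u_l)=\sum|\Delta_1|\ge\sum(\Delta_1+\Delta_2)_-\ge T .$$
If there is no such $s'$, then $\Delta_1\ge0\ge\Delta_2$ throughout $(lp,(l+1)p]$, and in the same way $f(u_{l+1})-f(u_l)\ge T$. This proves (A.5).

*Step 6: exposed atoms are misclassified.* Let $\lambda\le\Lambda$, let $k$ be exposed, and suppose $f(u_k)>0$. By (A.3), $m(\bar Y_{u_l})\le T|l-k|$ for all $l$. So (A.5) applies at $k$, and yields a neighbour with value above $T$. It then applies at that neighbour. The higher value cannot be at the atom just visited, so the argument continues in one direction. We obtain
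$$f(u_l)>T|l-k|\ge m(\bar Y_{u_l})$$
for all $l$ from $k$ to one of the ends, $1$ or $D$.

At least $D/7$ of these indices have $|l-k|\ge D/6$. Since $TD\to\infty$, they satisfy $\psi'_{\bar Y_{u_l}}(f(u_l))\ge c_1$. Now use (A.6) with the shortest integer interval that covers all the atoms from $u_k$ to that end. The loss falls at rate at least $c_1D/(14h^2)$, and the penalty rises at rate at most $4\Lambda$. As $D\sim\kappa\omega\Lambda$ and $h\to0$, this contradicts optimality.

Hence $f(u_k)\le0$ for every exposed $k$, and by (c),
$$\mathcal E(f)\ge\frac D{100}\cdot h\cdot\frac1{nh^2}\ge c\omega h^{1+\alpha}.$$
The same bound clearly holds for the default $f=0$. Taking $\omega=1$ proves (i).

*Step 7: a single distribution.* Steps 2–6 change $f_1$ and $f_2$ only within the range $[p,Dp+2J+2)$. They remain valid if the mass at the origin is moved to other integer points that have both coordinates outside this range.

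Let $\omega_j=2^{-j}$. Choose $n_j$ increasing so fast that $\epsilon_{n_j}\le c\omega_j$, that $\sum_jh(n_j)\le1/8$ and $h(n_j)^\alpha\le1/2$, and that the conclusion for $(n_j,\omega_j)$ has probability at least $1-1/j$. Shift these examples to disjoint ranges of positive integers, moving the $z_s$ along the diagonal and the other atoms along the line $x_2=-1$. Add the shifted functions $\eta$, and put the remaining mass at the origin.

Then $|H_0|\le1/2$ and $V(H_0)\le2$. For $t<1/4$,
$$G(|H_0|\le t)\le\sum_{j:\,h(n_j)\le t}\omega_jh(n_j)^\alpha\le t^\alpha.$$
So this distribution lies in $\mathcal P$, and (ii) follows. □

**Proof of Corollary 3.1.** The function $f=0$ is strictly feasible. So a minimizer over $\{V\le M\}$ solves (1.1) for some Lagrange multiplier $\lambda\ge0$.

The set $M\operatorname{conv}(\mathcal H)$ consists of the right-continuous additive step functions with
$$V(f)+\Big|\sum_j\big(f_j(-\infty)+f_j(\infty)\big)\Big|\le2M .$$
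This constraint can likewise be replaced by a penalty. Every modification of $f$ in the previous proof stays within the step functions and preserves the limits at $\pm\infty$, so that proof applies unchanged. □

**Proof of Lemma 4.2.** Put $\ell=\log(2nN)$. By Kantorovich–Rubinstein duality, it suffices to bound
$$\Big|\mathbf EF\Big(\sum_i\xi_iv_i\Big)-\mathbf EF\Big(\sum_i\zeta_iv_i\Big)\Big|$$
for smooth $F$ with bounded derivatives and $\|\nabla F\|_1\le1$. A coupling of the two sums extends to $\xi$ and $\zeta$ by conditioning. Let $Z$ be an independent standard normal vector in $\mathbb R^N$. Adding $Z$ to both arguments changes the difference by at most $C\sqrt\ell$.

Take independent Brownian motions started at the $\mu_i$, and stop them at their exit times $\tau_i$ from $(-1,1)$. Let $\xi_i(t)$ be the displacement at time $t$, so that $\xi_i(\infty)$ has the law of $\xi_i$. Let $p_i(t)$ be the probability that $\tau_i>t$, and put $s_i(t)=\int_t^\infty p_i$. Then $s_i(0)=1-\mu_i^2$. Uniformly in $|\mu_i|\le1/2$, $p_i(t)$ lies between two constant multiples of $e^{-\pi^2t/8}$. In particular $p_i\le Cs_i$.

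Define
$$U_t=\sum_i\xi_i(t)v_i,\qquad S_t=\Big(I+\sum_is_i(t)v_iv_i^T\Big)^{1/2},\qquad\Theta(t)=\mathbf EF(U_t+S_tZ).$$
We have to bound $|\Theta(\infty)-\Theta(0)|$. Fix $t$ and drop it from the notation. Itô's formula gives
$$\Theta'=\tfrac12\mathbf E\operatorname{tr}\big(\Xi\,\nabla^2F(U+SZ)\big),\qquad\Xi=\sum_i\delta_iv_iv_i^T,\quad\delta_i=1\{\tau_i>t\}-p_i .$$
The symmetric matrix $R=\int_0^\infty e^{-uS}\Xi e^{-uS}du$ satisfies $RS+SR=\Xi$. Integration by parts in $Z$ therefore gives $\Theta'=\mathbf E\langle RZ,\nabla F(U+SZ)\rangle$. With $e_1,\dots,e_N$ the unit vectors, it follows that
$$|\Theta'|\le\mathbf E\|RZ\|_\infty\le C\sqrt\ell\;\mathbf E\max_r\|Re_r\|.\tag{A.7}$$

Now $Re_r=\sum_i\delta_iw_{ir}$, with deterministic vectors
$$w_{ir}=\int_0^\infty\langle v_i,e^{-uS}e_r\rangle\,e^{-uS}v_i\,du .$$
The spectrum of $S$ lies in $[1,\sqrt{1+n\beta}]$, so $\|w_{ir}\|\le\beta/2$. By Minkowski's inequality and $\sum_is_iv_iv_i^T\preceq S^2$,
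$$\Big(\sum_is_i\|w_{ir}\|^2\Big)^{1/2}\le\sqrt\beta\int_0^\infty\|Se^{-uS}\|_{\rm op}\,du\le C\sqrt\beta\,\ell .$$
For the last step, bound the integrand by $\min(\|S\|_{\rm op},1/u)$ for $u\le1$ and by $e^{-u}$ for $u\ge1$.

The $\delta_i$ are independent and centered, with $|\delta_i|\le1$ and variance at most $Cs_i$. By Bernstein's inequality in Hilbert space (Pinelis, 1994), $\|Re_r\|\ge x$ has probability at most $2\exp\{-cx^2/(\beta\ell^2+\beta x)\}$. So (A.7) is at most $C\beta\ell^2$. It is also at most $C\beta\sqrt\ell\sum_ip_i(t)$, by the triangle inequality. Integrate the first bound over $t\le2\ell$ and the second over $t>2\ell$. □

**Preliminaries on least squares.** From now on $\lambda=\Lambda\log n$, and we condition on the instances. Put $\mu_i=H_0(X_i)$ and $\xi_i=Y_i-\mu_i$. For $u\in\mathbb R^n$, let $V_n(u)$ be the smallest $V(f)$ among $f\in\mathcal F$ with $f(X_i)=u_i$ for all $i$, or $\infty$ if there is no such $f$. Define
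$$\|r\|_*=\max_{j,a}\Big|\sum_ir_i1\{X_{ij}\ge a\}\Big|,\qquad\mathcal K=\Big\{r:\sum_ir_i=0,\ \|r\|_*\le\lambda\Big\}.$$
By linear programming duality, $\lambda V_n$ is the support function of the symmetric polyhedron $\mathcal K$. If $\Pi$ is the Euclidean projection onto $\mathcal K$, then
$$g(y)=y-\Pi y,\qquad\langle\Pi y,g(y)\rangle=\lambda V_n(g(y)).\tag{A.8}$$
Thus $g$ is odd and preserves the mean. It is piecewise affine, and its Jacobian is almost everywhere an orthogonal projection. Both $g$ and $\Pi$ are firmly nonexpansive, that is,
$$\|g(y)-g(y')\|^2\le\langle y-y',g(y)-g(y')\rangle,\tag{A.9}$$
and likewise for $\Pi$.

**Lemma A.2.** *Let $\varepsilon$ be $\xi$, or a normal vector as in Lemma 4.1. Let $W=C_2n\log n/\lambda^3$ for a large constant $C_2$. With probability at least $1-n^{-10}$, both $V_n(g(\varepsilon))$ and $V_n(g(\mu+\varepsilon))$ are at most $W$.*

By (3.1), $W=C_2\Lambda h/\log^2n$. So $W\to\infty$ and $W\log^5n=o(\lambda)$.

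*Proof.* Let $B=\lfloor c\lambda^2/\log n\rfloor$. Let $\Gamma$ be the projection onto the span of the constants and the vectors $(1\{X_{ij}>a\})_i$, where $1\le j\le d$ and $a$ runs through every $B$th order statistic of coordinate $j$. This span has dimension at most $dn/B+1$, and every threshold vector is within distance $\sqrt B$ of it. For small $c$, sub-Gaussian tail bounds give, with the stated probability,
$$\|\Gamma\varepsilon\|^2\le Cn/B,\qquad\|\varepsilon-\Gamma\varepsilon\|_*\le C\sqrt{B\log n}\le\lambda/2 .$$
On this event, $\langle\varepsilon,u\rangle\le\|u\|^2+Cn/B+\frac\lambda2V_n(u)$ for all $u$.

Let $\nu\in\{0,\mu\}$ and $u=g(\nu+\varepsilon)-\nu$. Then $\varepsilon-u=\Pi(\nu+\varepsilon)$. By (A.8) and $V_n(\nu)\le2$,
$$\langle\varepsilon-u,u\rangle\ge\lambda V_n(\nu+u)-2\lambda .$$
Together the two inequalities give $V_n(\nu+u)\le Cn/(B\lambda)+6\le W$. □

**Proof of Lemma 4.1.** Write $g=g(\zeta)$, let $Q$ be the Jacobian at $\zeta$, and let $\sigma_i^2$ be the variances. Put $\chi(v)=v|v|$ and $\Sigma=\sum_i|g_i|^3$.

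Since $g$ is odd, $g_i|g_i|^{1/2}$ has mean zero. The Gaussian Poincaré inequality and the identity $\sum_kQ_{ik}^2=Q_{ii}$ give
$$\mathbf E|g_i|^3\le\tfrac94\mathbf E\Big[|g_i|\sum_k\sigma_k^2Q_{ik}^2\Big]\le\tfrac94\mathbf E\big[|g_i|Q_{ii}\big].$$
Integration by parts gives $\mathbf E[\zeta_i\chi(g_i)]=2\sigma_i^2\mathbf E[|g_i|Q_{ii}]$. As $\sigma_i^2\ge3/4$, we obtain, with $\chi$ acting coordinatewise,
$$\mathbf E\Sigma\le\tfrac32\mathbf E\langle\zeta,\chi(g)\rangle.\tag{A.10}$$

We bound the right side by chaining. Outside an event of probability $Cn^{-10}$, we have $V_n(g)\le W$, $|\bar\zeta|\le1$ and $\|\zeta\|_1\le2n$. Then $\|g\|_\infty\le2W$, because $g$ has mean $\bar\zeta$ and range at most $W$.

Consider the scales $\epsilon=4W2^{-l}$, for $0\le l\le\lceil4\log_2n\rceil$. By Lemma A.1, the vectors with $V_n\le W$ and maximum norm at most $2W$ have an $\epsilon/4$-net, in maximum norm, of logarithmic size at most $C(W/\epsilon)\log n$. Take a net point within $\epsilon/4$ of $g$, soft-threshold it at level $3\epsilon/4$, and call the result $g^\epsilon$. Then $\|g^\epsilon-g\|_\infty\le\epsilon$, and $g_i^\epsilon=0$ whenever $|g_i|\le\epsilon/2$. In particular $g^{4W}=0$, and
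$$\|\chi(g^\epsilon)-\chi(g^{2\epsilon})\|^2\le C\epsilon^2\sum_{i:\,|g_i|>\epsilon/2}g_i^2\le C\epsilon\Sigma .$$

Take a union bound over all pairs of points from successive nets. Outside a further event of probability $n^{-10}$, at every scale,
$$\langle\zeta,\chi(g^\epsilon)-\chi(g^{2\epsilon})\rangle\le C\sqrt{(W/\epsilon)\log n}\;\|\chi(g^\epsilon)-\chi(g^{2\epsilon})\|\le C\sqrt{W\Sigma\log n}.$$
The remainder at the finest scale is at most $C\|\zeta\|_1W^2n^{-4}\le C$. On the exceptional events, use $|\langle\zeta,\chi(g)\rangle|\le\|\zeta\|^3$. Their contribution to the expectation is bounded, by the Cauchy–Schwarz inequality.

Summing over the scales, (A.10) becomes
$$\mathbf E\Sigma\le C\sqrt{W\log^3n\;\mathbf E\Sigma}+C.$$
Hence $\mathbf E\Sigma\le CW\log^3n$, which is the assertion. □

**Proof of Theorem 4.1.** For each coordinate, sort the instances in decreasing order and form all dyadic blocks of ranks. Let $v_i$ record which of these blocks contain $i$. There are at most $Cn$ blocks, and $\|v_i\|^2\le C\log n$. Every set $\{i:X_{ij}\ge a\}$ is a disjoint union of at most $C\log n$ blocks. So Lemma 4.2 provides a normal vector $\zeta$ with
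$$\mathbf E\|\xi-\zeta\|_*\le C\log^5n.$$

By (A.8), the error at the instances is
$$g(\mu+\xi)-\mu=g(\zeta)+\delta,\qquad\delta=[\Pi\xi-\Pi(\mu+\xi)]+[g(\xi)-g(\zeta)].$$
By (A.9) for $\Pi$, the first bracket has squared norm at most
$$\langle\mu,\Pi(\mu+\xi)-\Pi\xi\rangle\le2\lambda V_n(\mu)\le4\lambda.$$
Let $\Omega$ be the event that the conclusion of Lemma A.2 holds for both $\xi$ and $\zeta$. Apply (A.9) to the second bracket, and separate the mean of $\xi-\zeta$. On $\Omega$ this gives
$$\|g(\xi)-g(\zeta)\|^2\le4W\|\xi-\zeta\|_*+n(\bar\xi-\bar\zeta)^2 .$$
Therefore, uniformly in the instances,
$$\mathbf E\big[1_\Omega\|\delta\|^2\big]\le C(\lambda+W\log^5n)\le C\lambda.\tag{A.11}$$

It remains to pass from the sample to $G$. Put $f=\hat f_\lambda-H_0$. On $\Omega$ we have $V(f)\le W+2$. For $0<t\le1/2$, Lemma A.1 places a set of $\mathcal A_k$, with $k\le CW/t$, between $\{|f|\ge t\}$ and $\{|f|\ge t/2\}$. When (A.1) also holds,
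$$G(|f|\ge t)\le2P_n(|f|\ge t/2)+\frac{CW\log n}{nt}\le\frac Cn\Big(\frac{\sum_i|g_i(\zeta)|^3}{t^3}+\frac{\|\delta\|^2}{t^2}+\frac{W\log n}t\Big).$$

Wherever $\hat f_\lambda$ and $H_0$ have different signs, $|H_0|\le|f|$. Splitting according to the size of $|H_0|$, we get
$$\mathcal E(\hat f_\lambda)\le C_0h^{1+\alpha}+\sum_t2t\,G(|f|\ge t),$$
where $t$ runs over the values $h,2h,4h,\dots$ that do not exceed $1/2$. The excluded events have probability $O(n^{-2})$. Lemma 4.1 and (A.11) now give
$$\mathbf E\,\mathcal E(\hat f_\lambda)\le C\Big(h^{1+\alpha}+\frac{\log^4n}{\lambda^3h^2}+\frac\lambda{nh}+\frac{W\log^2n}n\Big).$$
By (3.1) and $\lambda=\Lambda\log n$, the right side is at most $Cn^{-\rho}\log n$. □

Corollary 4.1 follows from Theorems 3.1(i) and 4.1.
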